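# A Short Proof of Strongly Polynomial Solvability for the Submodular Reassignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The submodular reassignment problem asks for a set whose total Hamming distance to the families of minimizers of $k$ submodular functions is as small as possible. Kakimura, Kamiyama, Kobayashi, and Okamoto gave two strongly polynomial algorithms for it, both based on Birkhoff's representation of these families. We give a short proof of strongly polynomial solvability that uses no structural information about minimizers. For real-valued functions on $n$ elements given by value oracles, $kn+2$ black-box submodular function minimizations on $(k+1)n$ elements suffice. The proof treats the scenario functions as a penalty term, and observes that each failed choice of the penalty weight raises an integer between $0$ and $kn$. We also recover the minimum-cut formulation, with its $O(k^2n^3)$ time bound when compact representations are given, and the extension to non-negative scenario weights and a submodular first-stage cost.

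**Keywords and phrases** Submodular function, Stochastic optimization, Exact penalty, Minimum cut

## 1 Introduction

Let $U$ be a set of $n\ge 1$ elements, and let $f_1,\dots,f_k\colon 2^U\to\mathbb{R}$ be submodular functions given by value oracles. The *submodular reassignment problem*, due to Kakimura, Kamiyama, Kobayashi, and Okamoto [11], is to

$$
\text{minimize}\quad \sum_{i=1}^k |X\mathbin{\triangle} Y_i| \qquad\text{subject to}\quad X\subseteq U,\quad Y_i\in\arg\min f_i\quad (i=1,\dots,k), \tag{1}
$$

where $\triangle$ is the symmetric difference. Their main theorem states that (1) is solvable in strongly polynomial time. The purpose of this paper is to simplify its proof.

### 1.1 Motivation

In the application behind (1), workers are split between two tasks before it is known which of $k$ scenarios will occur. The best splits for scenario $i$ are the minimizers of $f_i$, and the objective measures how many workers must move once the scenario is revealed.

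A function $f_i$ may have exponentially many minimizers. Both proofs in [11] deal with this by invoking Birkhoff's representation theorem [1], computing a compact representation of each $\arg\min f_i$, and converting it into a flow network. The first proof then shows that the distance to $\arg\min f_i$ is submodular, evaluates it by minimum cuts, and passes this oracle to a minimization algorithm. The second proof glues the networks together and solves one minimum cut problem.

Yet $f_i$ is already a concise description of its own minimizers. It is therefore natural to drop the constraints in (1) and add $\lambda\sum_i f_i(Y_i)$ to the objective, for a large $\lambda$. The obstacle is that a non-minimizer can be arbitrarily close to optimal, so no $\lambda$ that depends only on $n$ and $k$ is large enough. We show that a failed attempt tells us which $\lambda$ to try next, and that at most $kn$ attempts can fail.

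### 1.2 Contributions

We prove that (1) reduces to at most $kn+2$ submodular function minimizations on $(k+1)n$ elements (Theorem 3.3). This gives the main theorem of [11] for arbitrary real-valued submodular functions.

The whole proof is Section 3. It needs no representation theorem, no algorithm for constructing representations, and no flows. It does not even use the fact that minimizers are closed under union and intersection. Its only external ingredient is strongly polynomial submodular function minimization. This ingredient is unavoidable, since it is the case $k=1$ of the theorem. The gain is in simplicity, and we claim no improvement in running time.

The remaining sections are not needed for this proof. They show that the other algorithmic results of [11] are retained. Section 4 derives the minimum-cut formulation, including the $O(k^2n^3)$ bound for given compact representations. Section 5 treats non-negative scenario weights and a submodular first-stage cost.

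### 1.3 Background and Literature

The two proofs in [11] are the only earlier ones that we know. Later work on neighboring problems also passes through representations of distributive lattices. Kakimura and Schlotter [12] use the networks of [11] for the min-max version of (1). Faenza, Foussoul, and He [4] use the rotation poset for two-stage stable matching, and de Berg, López Martínez, and Spieksma [2] use Birkhoff's theorem to find diverse solutions.

Several of our ingredients are borrowed. The ground set made of $k+1$ copies of $U$ joined by stars comes from the network in [11, Section 4]. Breaking ties among the minimizers of an *integer-valued* function by a fixed large multiplier is folklore; see, e.g., [14, proof of Theorem 2.3]. Resetting a parameter from the latest minimizer, and bounding the number of rounds by a monotone integer, follows the pattern of the Newton–Dinkelbach method [3, 15], which has also been studied for submodular functions [6]. Our contribution is the observation that an iteration of this kind can replace the structural part of [11].

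Heavier tools could also supply the penalty weight. One can compute the second smallest value of a submodular function [7], or carry the weight symbolically, in the spirit of Megiddo [13], through Iwata's fully combinatorial algorithm [9]. The former relies on the structure of set families, and the latter on the inner workings of a special algorithm. Our argument accepts any minimization algorithm as a black box.

## 2 Preliminaries

### 2.1 Submodular Functions

For a finite set $V$, a function $g\colon 2^V\to\mathbb{R}$ is *submodular* if $g(Z)+g(Z')\ge g(Z\cup Z')+g(Z\cap Z')$ for all $Z,Z'\subseteq V$. Non-negative combinations of submodular functions are submodular. A *value oracle* returns $g(Z)$ when queried with $Z$.

An algorithm is *strongly polynomial* if its number of oracle calls, arithmetic operations, and comparisons is polynomial in the size of the ground set and the number of input functions, and if, on rational data, the numbers it computes have polynomial encoding length.

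▶ **Theorem 2.1** ([8, 10, 16]). *A minimizer of a submodular function given by a value oracle can be found in strongly polynomial time.*

### 2.2 Minimum Cuts

This subsection is used only in Section 4. Consider a directed graph on $V\cup\{s,t\}$ with non-negative arc capacities. Its *cut function* maps $Z\subseteq V$ to the total capacity of the arcs leaving $Z\cup\{s\}$, and a *minimum $s,t$-cut* corresponds to a minimizer of this function. Suppose that there are $m$ arcs, the capacities are integers, and the minimum cut has capacity at most $N$, where $N\geq 1$. Then the augmenting path method finds a minimum cut in $O(N(m+|V|))$ time, because every augmentation adds at least one unit of flow [5].

## 3 Reduction to Submodular Minimization

### 3.1 Submodularity on a Common Ground Set

Let $V:=U\times\{0,1,\dots,k\}$. We identify $Z\subseteq V$ with the tuple $(X,Y_1,\dots,Y_k)$, where $X=\{u\mid (u,0)\in Z\}$ and $Y_i=\{u\mid (u,i)\in Z\}$. Define

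$$
D(Z):=\sum_{i=1}^k|X\mathbin{\triangle} Y_i|,\qquad F(Z):=\sum_{i=1}^k\bigl(f_i(Y_i)-\min f_i\bigr). \tag{2}
$$

Then $D$ takes values in $\{0,1,\dots,kn\}$ and $\min F=0$. Problem (1) asks us to minimize $D(Z)$ subject to $F(Z)=0$.

▶ **Lemma 3.1.** *The functions $D$ and $F$ are submodular.*

**Proof.** Unions and intersections of subsets of $V$ act on the tuples componentwise, so $F$ inherits submodularity from the $f_i$. The value $D(Z)$ counts the pairs $\{(u,0),(u,i)\}$, with $u\in U$ and $1\le i\le k$, that have exactly one element in $Z$. The contribution of one such pair $\{a,b\}$ depends only on $Z\cap\{a,b\}$, and equals $0,1,1,0$ on $\emptyset,\{a\},\{b\},\{a,b\}$. It is submodular because $1+1\ge 0+0$. ◀

### 3.2 Finding the Penalty Weight

The next lemma holds for arbitrary set functions.

▶ **Lemma 3.2.** *Let $D\colon 2^V\to\{0,1,\dots,N\}$, and let $F\colon 2^V\to\mathbb{R}$ satisfy $\min F=0$. Starting from $\lambda:=N+1$, repeat the following round.*

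> *Find any minimizer $Z$ of $D+\lambda F$. If $F(Z)=0$, return $Z$. Otherwise, set $\lambda:=(N+1)/F(Z)$.*

*Within $N+1$ rounds, the procedure returns a set that minimizes $D$ subject to $F=0$. If $F$ is integer-valued, it does so in the first round.*

**Proof.** Let $Z^*$ minimize $D$ subject to $F=0$. In every round we have $\lambda>0$ and

$$
D(Z)+\lambda F(Z)\le D(Z^*)\le N. \tag{3}
$$

In particular, a returned set is optimal. In the first round, (3) gives $F(Z)<1$, which proves the claim for integer-valued $F$.

Suppose that a round with weight $\lambda$ finds $Z$ with $F(Z)>0$, and the next round finds $Z'$. Applying (3) to the latter round, whose weight is $(N+1)/F(Z)$, gives $F(Z')<F(Z)$. Since $Z$ minimizes $D+\lambda F$, it follows that

$$
D(Z')-D(Z)\ \ge\ \lambda\bigl(F(Z)-F(Z')\bigr)\ >\ 0 .
$$

Thus $D$ strictly increases from round to round. It takes at most $N+1$ values, so there are at most $N+1$ rounds. ◀

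The two lemmas give the main theorem.

▶ **Theorem 3.3.** *For submodular functions $f_1,\dots,f_k\colon 2^U\to\mathbb{R}$ given by value oracles, problem (1) reduces to at most $kn+2$ submodular function minimizations on $(k+1)n$ elements. Consequently, it is solvable in strongly polynomial time.*

**Proof.** One minimization of $Z\mapsto\sum_i f_i(Y_i)$ yields the constant $\sum_i\min f_i$ in (2). Now apply Lemma 3.2 with $N=kn$. By Lemma 3.1, each of the at most $kn+1$ rounds minimizes a submodular function $D+\lambda F$, so Theorem 2.1 applies.

Evaluating this function takes $k$ oracle calls and $O(kn)$ operations. Every updated weight is $kn+1$ divided by a signed sum of $2k$ oracle values, so encoding lengths do not accumulate over the rounds. ◀

## 4 Reduction to Maximum Flow

We next recover the minimum-cut formulation [11, Theorem 4.3]. The network is essentially the one in [11]. Here its correctness is the one-round case of Lemma 3.2.

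Say that a set $A$ of arcs on $U\cup\{s,t\}$ *describes* $f\colon 2^U\to\mathbb{R}$ if, for every $Y\subseteq U$, we have $Y\in\arg\min f$ exactly when no arc of $A$ leaves $Y\cup\{s\}$.

A *compact representation* of $\arg\min f$ consists of a partition of $U$ into blocks $U_0,U_1,\dots,U_b,U_\infty$, of which only $U_0$ and $U_\infty$ may be empty, and an acyclic directed graph on $U_0,\dots,U_b$. The minimizers are precisely the unions of those collections of vertices that contain $U_0$ and have no leaving arc.

Such a representation gives a describing arc set in $O(n^2)$ time. Add $s$ to $U_0$ and $t$ to $U_\infty$. Take an arc $(u,v)$ whenever $u$ and $v$ share a block, or the graph has an arc from the block of $u$ to the block of $v$.

If only a value oracle is available, we use the following classical form of Birkhoff's theorem [1], which we prove for completeness.

▶ **Lemma 4.1.** *Every submodular function $f\colon 2^U\to\mathbb{R}$ is described by an arc set that can be found by $O(n^2)$ submodular function minimizations on at most $n$ elements.*

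**Proof.** Let $\mathcal{S}:=\{Y\cup\{s\}\mid Y\in\arg\min f\}$. For minimizers $Y$ and $Y'$ we have $f(Y\cup Y')+f(Y\cap Y')\le 2\min f$, so $\mathcal{S}$ is closed under union and intersection.

For distinct $u\in U\cup\{s\}$ and $v\in U\cup\{t\}$, put $(u,v)$ in $A$ if no member of $\mathcal{S}$ contains $u$ and omits $v$. To test this, minimize $f$ with $u$ forced in (if $u\ne s$) and $v$ forced out (if $v\ne t$), and compare the result with $\min f$.

By definition, no arc of $A$ leaves a member of $\mathcal{S}$. Conversely, suppose that no arc leaves $S=Y\cup\{s\}$. For each $u\in S$ and $v\in (U\cup\{t\})\setminus S$, some $S_{uv}\in\mathcal{S}$ contains $u$ and omits $v$. Both index sets are non-empty, so $S=\bigcup_u\bigcap_v S_{uv}$ belongs to $\mathcal{S}$. ◀

▶ **Theorem 4.2.** *Problem (1) reduces in strongly polynomial time to one minimum $s,t$-cut problem with $O(kn)$ vertices and $O(kn^2)$ arcs. If a compact representation of every $\arg\min f_i$ is given, then (1) is solvable in $O(k^2n^3)$ time.*

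**Proof.** Obtain an arc set $A_i$ describing $f_i$, either from Lemma 4.1 or from the given representation. For $Z=(X,Y_1,\dots,Y_k)$, let $\widehat F(Z)$ be the sum over $i$ of the number of arcs of $A_i$ leaving $Y_i\cup\{s\}$. This function is non-negative and integer-valued, and it has the same zeros as $F$. By Lemma 3.2, every minimizer of $D+(kn+1)\widehat F$ solves (1).

The function $D+(kn+1)\widehat F$ is the cut function of the following network on $V\cup\{s,t\}$. For each $i\ge1$, place a copy of $A_i$ on $(U\times\{i\})\cup\{s,t\}$ with capacities $kn+1$. For each $u\in U$, join $(u,0)$ and $(u,i)$ by arcs of capacity one in both directions.

There are $O(kn^2)$ arcs, and the minimum cut has capacity at most $kn$ by (3). Hence augmenting paths find it in $O(k^2n^3)$ time. ◀

## 5 Concluding Remarks

Kakimura et al. [11, Section 6] also allow scenario probabilities and a cost for the first-stage set. This extension needs no representation of the minimizers either. Write $d_i(X):=\min\{|X\mathbin{\triangle} Y|\mid Y\in\arg\min f_i\}$.

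▶ **Corollary 5.1.** *Let $f_0,f_1,\dots,f_k\colon 2^U\to\mathbb{R}$ be submodular functions given by value oracles, and let $p_1,\dots,p_k\ge0$. Then $f_0+\sum_{i=1}^k p_id_i$ is submodular and can be minimized in strongly polynomial time.*

**Proof.** For submodularity we follow [11, Theorem 3.1], with Lemma 3.1 in place of the computation there. Let $Y$ and $Y'$ be minimizers of $f_i$ nearest to $X$ and $X'$, respectively. The submodularity of $D$ for $k=1$ gives

$$
d_i(X)+d_i(X')\ \ge\ |(X\cup X')\mathbin{\triangle}(Y\cup Y')|+|(X\cap X')\mathbin{\triangle}(Y\cap Y')|.
$$

As $Y\cup Y'$ and $Y\cap Y'$ also minimize $f_i$, the right-hand side is at least $d_i(X\cup X')+d_i(X\cap X')$. So each $d_i$ is submodular.

To evaluate $d_i(X)$ and find a nearest minimizer, apply Lemma 3.2 on the ground set $U$. Take $N=n$, $F=f_i-\min f_i$, and the modular function $D(Y)=|X\mathbin{\triangle} Y|$. This gives a strongly polynomial value oracle for $f_0+\sum_i p_id_i$, and Theorem 2.1 completes the proof. ◀

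Finally, suppose that the $f_i$ are cut functions of given networks with finite capacities, as in the binary synergy model of [11]. Then $D+\lambda F$ is itself a cut function up to an additive constant. In that case, every minimization in Theorem 3.3 is a maximum flow computation on the input networks, scaled and joined by stars.
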